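# The Price of Privacy via Vector-Valued $L_p$ Correlation $V_\alpha$

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy limits the information that a learner reveals about its sample. We determine the cost of the reverse implication. Suppose that a learner uses $n$ examples and that its vector-valued $L_p$ correlation satisfies $1+V_\alpha(S;W)\le V$ whenever the examples are independent. We show that, for every bounded loss, an $(\varepsilon,\delta)$-private learner matches its risk on every distribution with order
$$n\,V^{\frac{\alpha}{(\alpha-1)\lceil\alpha\rceil}}\;\frac{\log(1/\delta)}{\varepsilon}$$
examples, at constant accuracy and polynomially small $\delta$. A lower bound matches this up to a factor depending only on $\alpha$. Equivalently, $I$ nats of Sibson information of order $\alpha$ cost a factor $e^{I/\lceil\alpha\rceil}$, so the exponent jumps at every integer. At $\alpha=2$, the factor is one plus the largest value of $\int\sqrt{\mathrm{Var}_S[p(w|S)]}\,dw$. For mutual information, the exponent is $1/2$. If information is bounded only on realizable distributions, a factor $e^{I}$ can be necessary, even for a partial concept class of Littlestone dimension one.

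## 1 Introduction

Low information and differential privacy are two standard explanations of generalization. The first bounds the generalization gap by the dependence between the sample $S$ and the output $W$ (Xu & Raginsky, 2017; Bassily et al., 2018). The second is a worst-case stability condition that implies such bounds (Dwork et al., 2015; Rogers et al., 2016). To compare their power, one has to ask how many more examples are needed to do privately what a low-information learner does.

Two very different answers are known. If the maximal leakage over all datasets is $I$ nats, the exponential mechanism needs only $O(I)$ examples (Beimel et al., 2013a). For distribution-dependent measures, the standard method reruns the learner until an output repeats, which costs a factor of about $e^{I}$ (cf. Bun et al., 2020).

Momeni Hamaneh, Mojahedian & Yassaee (2026) developed generalization bounds from the family $V_\alpha$, which runs from total variation to maximal leakage. They observed that pure privacy controls $V_2$, and suggested that the two kinds of stability are closely related. We determine the worst-case relation for every $1<\alpha<\infty$.

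The answer is governed by the integer $r=\lceil\alpha\rceil$. A uniform bound on $V_\alpha$ restricts what the learner can output when any $r-1$ of its examples are chosen arbitrarily. A private learner can therefore enumerate the effect of the $r-1$ most informative examples without observing them. Each remaining example carries at most about $I/r$ nats, and a substitute for it can be found among $e^{I/r}$ fresh draws.

**Contributions.**

1. **A conversion from $V_\alpha$ to privacy.** For every bounded loss, we reduce the cost from $e^{I}$ to $e^{I/\lceil\alpha\rceil}$ (Theorem 1).
2. **Learning the oracle prior.** The marginal $P_W$, which depends on the unknown distribution, can be approximately dominated, within a polynomial factor, by a prior computed from data (Theorem 2).
3. **A matching lower bound.** A construction from projective spaces shows that the dependence on $n$, $V$, $\varepsilon$ and $\delta$ is optimal (Theorem 3).
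4. **Variance and mutual information.** The worst-case cost of privacy is linear in $V_2$. For mutual information the exponent is $1/2$ (Corollary 1 and Theorem 4).
5. **An exponential separation in PAC learning.** Some partial concept class is learnable with one example and $\log K$ nats, but needs $\Omega(K)$ examples privately (Theorem 5).

## 2 Preliminaries and Related Work

### 2.1 Statistical Learning Setup

The instance space $\mathcal Z$ is countable and the loss $\ell(w,z)$ takes values in $[0,1]$. We write $L_\mu$ and $L_S$ for the population and empirical risks. A learner maps $S=(Z_1,\dots,Z_n)$ to a hypothesis $W\in\mathcal W$ with density $p(w|S)$ relative to a fixed $\sigma$-finite measure $dw$. The marginal density is $p(w)=\mathbb E_S\,p(w|S)$. Logarithms are natural, and $\varepsilon,\delta,\tau\in(0,1]$.

A learner $\mathcal M$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal M(s)\in E]\le e^\varepsilon\Pr[\mathcal M(s')\in E]+\delta$ for all events $E$ and all datasets $s,s'$ differing in one example. If they differ in at most $k$ examples, iteration gives
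$$\Pr[\mathcal M(s)\in E]\le e^{k\varepsilon}\Pr[\mathcal M(s')\in E]+ke^{k\varepsilon}\delta. \tag{1}$$

**Definition 1.** Let $\rho_\mu$ be the smallest median of $L_\mu(W)$ when $S\sim\mu^{\otimes n}$. An $(\varepsilon,\delta)$-private learner *matches* the given learner at $\mu$ within $\tau$ if, on i.i.d. examples from $\mu$, its output has risk at most $\rho_\mu+\tau$ with probability at least $1-\delta$.

### 2.2 Information, Stability and Privacy

**Equivalences.** For total binary concept classes, low-information learnability, private learnability and finite Littlestone dimension coincide (Alon et al., 2019; Bun et al., 2020; Moran et al., 2023). These equivalences are qualitative. For general statistical tasks, Bun et al. (2023) give polynomial conversions among privacy, replicability and approximate max-information, with the information below a small constant. Blanc et al. (2025) obtain polynomial conversions from axioms on a privacy measure. We allow the information to grow, as generalization bounds do, and find the exact dependence on it.

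**Private selection.** Our last step adapts the exponential mechanism (McSherry & Talwar, 2007), the choosing mechanism (Beimel et al., 2013b) and sparse selection (Ghazi et al., 2020). Two recent preprints (arXiv:2612.50893 and arXiv:2612.50950) study private PAC learning through stability over neighborhoods of a dataset. Dziugaite & Roy (2018) use privacy to justify data-dependent priors. The new step here is the construction of a prior from an information bound.

### 2.3 The $V_\alpha$ Correlation Measure

Fix $1<\alpha<\infty$, and put $\alpha'=\alpha/(\alpha-1)$ and $r=\lceil\alpha\rceil$. The correlation of Mojahedian et al. (2019) and its uncentered version are
$$V_\alpha(S;W)=\int\|p(w|S)-p(w)\|_\alpha\,dw,\qquad N_\alpha=\int\|p(w|S)\|_\alpha\,dw,$$
with norms taken over $S$. The triangle inequality gives $|N_\alpha-V_\alpha|\le1$. Sibson's information is $I_\alpha=\alpha'\log N_\alpha$. It is non-decreasing in $\alpha$ and at least $I(S;W)$ (Verdú, 2015).

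**Definition 2.** A learner is *$(\alpha,V)$-bounded* if $1+V_\alpha(S;W)\le V$ whenever $Z_1,\dots,Z_n$ are independent. It is *i.i.d.-$(\alpha,V)$-bounded* if this holds whenever they are i.i.d.

Constants $C_\alpha$ depend only on $\alpha$.

## 3 The $V_\alpha$ Price of Privacy

### 3.1 A general conversion

**Theorem 1 (From $V_\alpha$ to privacy).** For every $(\alpha,V)$-bounded learner on $n$ examples, there is an $(\varepsilon,\delta)$-private learner that matches it within $\tau$ at every $\mu$ and uses at most
$$C_\alpha\,n\,V^{\alpha'/r}\;\frac{\log(2nV/\delta)}{\varepsilon\tau^2}$$
examples. For an i.i.d.-$(\alpha,V)$-bounded learner, the same holds with $V^{\alpha'/r}+n$ in place of $V^{\alpha'/r}$.

The private learner is a Gibbs posterior. Its prior is a smoothed vote among independent copies of the estimate in the next theorem. The proof is in Appendix A.3.

### 3.2 Learning the oracle prior

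**Theorem 2 (Dominating the marginal).** Consider an $(\alpha,V)$-bounded learner. Let $0<\eta\le1/8$ and let $b\ge r^2\eta^{-3}(V/\eta)^{\alpha'/r}$ be an integer. One can assign to each $X\in\mathcal Z^{nb}$ a function $g_X\ge0$, with $\int g_X\le(2nV/\eta)^{C_\alpha}$, so that for every $\mu$,
$$\mathbb E_{X\sim\mu^{\otimes nb}}\int\big(p(w)-g_X(w)\big)_+\,dw\le4\eta .$$
The same holds for an i.i.d.-$(\alpha,V)$-bounded learner if also $b\ge n$.

*Proof Sketch.* Reveal the training examples one at a time. Typically fewer than $r$ of them multiply the likelihood of $W$ by much more than $V^{\alpha'/r}$. The others can be planted in a fresh pool while leaving the pool almost independent of $W$. Hence a typical output can be reproduced from an independent pool together with $r-1$ missing examples.

Next, apply the $V_\alpha$ bound to a distribution built from the pool and $T$ guesses for the missing examples. The maximum of the $T$ resulting output densities has mass growing at most like $T^{(r-1)/\alpha}$. This is sublinear, so a bounded number of guesses approximately covers all possibilities. Appendices A.1 and A.2 give the details. ∎

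### 3.3 A matching lower bound

**Theorem 3 (Optimality).** Let $n\ge2r$, let $M$ be prime, put $V=14M^{r/\alpha'}$, and suppose that $\delta\le(\varepsilon/(8nM^r))^4$. There are finite spaces $\mathcal Z,\mathcal W$, a $\{0,1\}$-valued loss and an $(\alpha,V)$-bounded learner on $n$ examples with the following property. Every $(\varepsilon,\delta)$-private learner that matches it within $1/4$ at every $\mu$ uses more than
$$\frac{nM\log(1/\delta)}{60\,r\,\varepsilon}=\frac{n\,(V/14)^{\alpha'/r}\log(1/\delta)}{60\,r\,\varepsilon}$$
examples.

*Proof Sketch.* The good hypotheses form a union of projective spaces hidden in a much larger set. Each example lists one hyperplane. Any $r$ hyperplanes of one space intersect, and releasing only elements listed $r$ times keeps $V_\alpha$ bounded. Each good hypothesis is listed too rarely to be released privately. The proof is in Appendix A.4. ∎

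By Bertrand's postulate, a bound of the same order holds for all large $V$. Thus Theorems 1 and 3 agree up to $C_\alpha$ for constant $\tau$ and this range of $\delta$. For i.i.d.-bounded learners they agree when $V^{\alpha'/r}\ge n$.

**Remark (The other direction).** For finite $\mathcal W$, a private learner can be made replicable at near-quadratic cost (Bun et al., 2023). Run the replicable learner on $r$ disjoint blocks with a common seed, and return a default hypothesis unless all runs agree. Minkowski's and Hölder's inequalities give $N_r\le2$ for every product law, so the resulting learner is $(\alpha,4)$-bounded.

## 4 Two Reference Cases: Variance and Mutual Information

### 4.1 The variance case: $\alpha=2$

At $\alpha=2$, the exponent $\alpha'/r$ equals one.

**Corollary 1.** Let $v$ be the supremum of $\int\sqrt{\mathrm{Var}_S[p(w|S)]}\,dw$ over independent inputs. At constant accuracy, the learner can be matched privately with
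$$O\!\left(n(1+v)\,\frac{\log(2n(1+v)/\delta)}{\varepsilon}\right)$$
examples. This order is optimal in the range of Theorem 3.

The variance bound of Momeni Hamaneh et al. (2026) is $\sigma V_2/\sqrt n$ for $\sigma^2$-subgaussian losses. If it stays below $\sigma$ for all independent inputs, then $\tilde O(n^{3/2}/\varepsilon)$ examples suffice for private learning. The power $3/2$ cannot be lowered.

### 4.2 Mutual information

**Theorem 4.** Suppose that $I(S;W)\le I$ for all i.i.d. inputs, and let $0<\gamma\le1/4$. There is an $(\varepsilon,\delta)$-private learner using
$$\mathrm{poly}(n,I,1/\gamma,1/\tau)\;e^{I/(2-4\gamma)}\;\frac{\log(2/\delta)}{\varepsilon}$$
examples with the following guarantee. Whenever $\Pr[L_\mu(W)\le\rho]\ge1-\gamma$, its risk is at most $\rho+\tau$ with probability at least $1-\delta$.

Conversely, in the range of Theorem 3, $\Omega(ne^{I/2}\log(1/\delta)/\varepsilon)$ examples can be necessary, even if the guarantee is required only where $L_\mu(W)=0$ almost surely.

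The proof is in Appendix B.

## 5 Bounds That Hold Only on the True Distribution

The gain of a factor $r$ in the exponent uses the information bound on distributions other than $\mu$. Without that assumption, the familiar cost $e^I$ is attained and cannot be improved.

A *partial concept* is a map into $\{0,1,*\}$, where $*$ means undefined. A distribution is *realizable* by a class if one concept in the class is defined and correct on its whole support (Alon et al., 2021).

**Theorem 5.**

(a) For every learner and every $V\ge1$, an $(\varepsilon,\delta)$-private learner using $C_\alpha nV^{\alpha'}\log(2/\delta)/(\varepsilon\tau^2)$ examples matches it within $\tau$ at each $\mu$ where $1+V_\alpha(S;W)\le V$.

(b) For every integer $K\ge10$, there is a partial concept class of Littlestone dimension one with these properties.

- Under every realizable distribution, a learner using one example has zero error and $I_\alpha\le\log K$ for all $\alpha$.
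- If $\delta\le1/(300K^3)$, every $(1,\delta)$-private learner using at most $K/10$ examples has expected error above $1/3$ under some realizable distribution. The private learner may be improper.

*Proof Sketch.* Part (a) is the planting argument with no missing examples. In part (b), each instance contains two candidate thresholds, and its label identifies one that is correct for the whole distribution. Different examples usually identify different thresholds. We then adapt the Ramsey argument of Alon et al. (2019). The proof is in Appendix C. ∎

The union of these classes over $K$ still has Littlestone dimension one. It has no accurate $(1,o(m^{-3}))$-private learner on $m$ examples. Thus the implication from online to private learnability (Bun et al., 2020) fails for partial concepts.

## 6 Conclusion and Limitations

A uniform bound on $V_\alpha$ determines the worst-case factor by which privacy increases the sample size. In terms of Sibson information, this factor is $e^{I/\lceil\alpha\rceil}$. It connects the exponential cost of mutual information with the linear cost of maximal leakage.

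**Limitations.** The conversion is not computationally efficient, and we have not optimized its dependence on $\tau$. For learners bounded only on i.i.d. inputs, we do not know whether the additional $n^2$ term in Theorem 1 is necessary. The lower bounds concern worst-case losses and partial concept classes. They leave open a cheaper conversion for total binary classes.

## A Proofs for Section 3: The $V_\alpha$ Price of Privacy

### A.1 Planting all but a few examples

Fix $\mu$, and let $(S,W)$ have the joint law induced by the learner. Define
$$F_i=\frac{p(W|Z_1,\dots,Z_i)}{p(W)},\qquad F_0=1,\qquad \mathcal E_B=\Big\{\max_iF_i>e^B\Big\}.$$
For fixed $w$, the ratios $F_i$ form a mean-one martingale under $\mu^{\otimes n}$. By Doob's inequality, each section of $\mathcal E_B$ has $\mu^{\otimes n}$-measure at most $e^{-B}$. Hölder's inequality and data processing for relative entropy give, respectively,
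$$\Pr(\mathcal E_B)\le N_\alpha e^{-B/\alpha'},\qquad \Pr(\mathcal E_B)\le\frac{I(S;W)+1}{B}. \tag{2}$$

Arrange a pool $X\in\mathcal Z^{nb}$ in $n$ rows of length $b$. For $J\subseteq[n]$ and $t\in\mathcal Z^J$, run the learner with $t$ in the positions $J$ and an independent uniform entry of row $i$ in each position $i\notin J$. Call the resulting output density $a_{X,J,t}$, and put $\bar a_{X,J}=\mathbb E_{t\sim\mu^{\otimes J}}\,a_{X,J,t}$.

**Lemma 1.** Let $r\ge1$ be any integer, $0<\eta\le1/8$, and $B>0$ with $B\ge I(S;W)$. If $b\ge r^2\eta^{-3}e^{B/r}$, then
$$\mathbb E_{X\sim\mu^{\otimes nb}}\int\Big(p(w)-\sum_{|J|<r}\bar a_{X,J}(w)\Big)_+dw\le2\eta+\Pr(\mathcal E_B). \tag{3}$$

*Proof.* We use a sequential coupling, in the manner of Marton (1986). Given $(W,Z_{<i})$, the example $Z_i$ has $\mu$-density
$$\lambda_i(z)=\frac{p(W|Z_{<i},z)}{p(W|Z_{<i})}.$$
Put $R=(r/\eta)e^{B/r}\ge8$ and $\mathcal J=\{i:\lambda_i(Z_i)>R\}$.

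**Step 1: There are few large jumps.** Under the joint law, $1/F_i$ is a nonnegative supermartingale in the filtration generated by $(W,Z_{\le i})$. Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ list $\mathcal J$. These are stopping times.

For each $j<r$, the maximal inequality bounds by $\eta/r$ the probability that $F$ falls below $(\eta/r)F_{\sigma_j}$ after time $\sigma_j$. If none of these $r$ events occurs and $|\mathcal J|\ge r$, then
$$F_{\sigma_{j+1}}>R\,F_{\sigma_{j+1}-1}\ge e^{B/r}F_{\sigma_j}\qquad(0\le j<r),$$
so $F_{\sigma_r}>e^B$. Therefore
$$\Pr(|\mathcal J|\ge r)\le\eta+\Pr(\mathcal E_B). \tag{4}$$

**Step 2: The other examples can be hidden.** Draw a fresh pool from $\mu^{\otimes nb}$ and one uniform slot in each row. For every $i\notin\mathcal J$, overwrite the slot in row $i$ with $Z_i$. Call the result $X^*$.

Condition on $W$, $Z_{<i}$ and the earlier rows. The entry in the slot of row $i$ has $\mu$-density $\lambda_i\mathbf 1\{\lambda_i\le R\}$ plus a constant. Since the slot is uniform, the $\chi^2$-divergence of the row from $\mu^{\otimes b}$ equals
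$$b^{-1}\,\mathrm{Var}_\mu\big(\lambda_i\mathbf 1\{\lambda_i\le R\}\big).$$

Let $\psi(x)=x\log x-x+1$. The ratio $\psi(x)/(x-1)^2=\int_0^1\frac{1-u}{1+u(x-1)}\,du$ is decreasing in $x$. Since $R\ge e^2$, we also have $\psi(x)\ge\frac12R\log R$ for $x\ge R$. It follows that
$$\big(x\mathbf 1\{x\le R\}-1\big)^2\le\frac{2R}{\log R}\,\psi(x)\qquad(x\ge0).$$
Now use the chain rule, convexity of relative entropy, and $\mathrm{KL}\le\chi^2$:
$$\mathrm{KL}\big(P_{W,X^*}\,\|\,P_W\otimes\mu^{\otimes nb}\big)\le\frac{2R}{b\log R}\sum_i\mathbb E\,\mathbb E_\mu\psi(\lambda_i)=\frac{2R\,I(S;W)}{b\log R}\le\frac{2rR}{b}\le2\eta^2 .$$
Here we used $\log R\ge B/r$. By Pinsker's inequality, the two laws are within $\eta$ in total variation.

**Step 3: Domination.** For a fixed set $J$, let $X^J$ be the pool obtained by overwriting exactly the rows outside $J$. Its entries are i.i.d. and independent of the slots and of $Z_J$. Hence $(X^J,W)$ has law $\mu^{\otimes nb}(dX)\,\bar a_{X,J}(w)\,dw$.

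On the event $\mathcal J=J$, we have $X^*=X^J$. So the law of $(X^*,W)$, restricted to $|\mathcal J|<r$, is at most $\mu^{\otimes nb}(dX)\sum_{|J|<r}\bar a_{X,J}(w)\,dw$. Together with Step 2 and (4), this proves (3). ∎

**The version for i.i.d.-bounded learners.** Let $a'_{X,J,t}$ and $\bar a'_{X,J}$ be defined by filling the positions outside $J$ independently from the empirical distribution $\hat\mu$ of the whole pool.

By convexity, (3) remains true when $\bar a_{X,J}$ is averaged over all rearrangements of the pool. This average samples the pool without replacement. If $b\ge n$, sampling with replacement repeats no index with probability at least $1-n/(2b)\ge1/2$. Thus, for $b\ge n$, inequality (3) holds with $2\bar a'_{X,J}$ in place of $\bar a_{X,J}$.

### A.2 Proof of Theorem 2 (Dominating the marginal)

Fix $X$ and $J$ with $j=|J|<r$. Write $a_t$ for $a_{X,J,t}$, or for $a'_{X,J,t}$ in the i.i.d.-bounded case.

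**Step 1: Sublinear growth.** We claim that for all $t_1,\dots,t_T\in\mathcal Z^J$,
$$\int\max_{l\le T}a_{t_l}(w)\,dw\le3n^2V\,T^{(r-1)/\alpha}. \tag{5}$$
This is immediate for $j=0$, so let $j\ge1$. Let $\nu_l$ be the input law that defines $a_{t_l}$. If a law $\nu$ satisfies $\nu\ge c\,\nu_l$ for every $l$, Jensen's inequality gives
$$\|p(w|S)\|_{L_\alpha(\nu)}\ge c^{1/\alpha}\max_la_{t_l}(w). \tag{6}$$

For an $(\alpha,V)$-bounded learner, choose $\nu$ to be a product law. Its $i$th factor is uniform on $t_{1,i},\dots,t_{T,i}$ for $i\in J$, and uniform on row $i$ otherwise. Then $c=T^{-j}$ is admissible.

In the i.i.d.-bounded case, let $\xi$ be the empirical distribution of the $jT$ entries of the tuples. Choose
$$\nu=\big((1-1/n)\hat\mu+\xi/n\big)^{\otimes n}. \tag{7}$$
Then $c=e^{-1}(njT)^{-j}$ is admissible.

In both cases $N_\alpha\le V$ under $\nu$. Integrating (6), and using $j\le n$ and $j\le r-1<\alpha$, proves (5).

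**Step 2: A greedy cover.** There are at most $Q=(n+1)^{r-1}$ sets $J$. Put $\eta_0=\eta/(2Q)$ and start from $g_J=0$. While some $t$ satisfies $\int(a_t-g_J)_+>\eta_0$, replace $g_J$ by $\max(g_J,a_t)$.

After $T\ge1$ steps, $T\eta_0<\int g_J\le T$. By (5), the process stops with
$$\int g_J\le T\le(3n^2V/\eta_0)^{\alpha/(\alpha-r+1)}.$$
At that point $\int(a_t-g_J)_+\le\eta_0$ for every $t$. By convexity, the same holds for every mixture of the densities $a_t$.

**Step 3: Conclusion.** Put $g_X=2\sum_{|J|<r}g_J$. This function does not depend on $\mu$ and has the required mass. Lemma 1, or its i.i.d. version, gives
$$\mathbb E_X\int(p-g_X)_+\le3\eta+\Pr(\mathcal E_B). \tag{8}$$
Take $B=\alpha'\log(V/\eta)\ge I(S;W)$. Then $\Pr(\mathcal E_B)\le\eta$ by (2). ∎

### A.3 Proof of Theorem 1 (From $V_\alpha$ to privacy)

**Lemma 2 (Private selection).** Let $g_X\ge0$ satisfy $\int g_X\le\Lambda$ for all $X\in\mathcal Z^{m_0}$, where $\Lambda,m_0\ge1$, and let $0<\kappa\le1$. There is an $(\varepsilon,\delta)$-private learner using
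$$O\Big(\frac{m_0}{\kappa\varepsilon\tau^2}\log\frac{2\Lambda}{\kappa\delta}\Big)$$
examples with the following guarantee. If a probability density $p$ satisfies
$$\mathbb E_{X\sim\mu^{\otimes m_0}}\int_{\{L_\mu\le\rho\}}\min(p,g_X)\ge\kappa, \tag{9}$$
then the output has risk at most $\rho+\tau$ with probability at least $1-\delta$.

*Proof.* Set
$$\beta=\frac2\tau\log\frac{96\Lambda}{\kappa^2\delta^2},\quad k_0=\Big\lceil\frac{4\beta}\varepsilon\Big\rceil,\quad k=\Big\lceil\frac{4k_0}\kappa\Big\rceil,\quad n'=\Big\lceil\frac{2\beta}\varepsilon+\frac\beta\tau\Big\rceil .$$
Split the data into pools $X_1,\dots,X_k$ and a sample $S'$ of size $n'$. Fix a probability density $\pi_0$, and define
$$c(w,u)=\#\{j:g_{X_j}(w)>u\},\qquad h(c)=\min\Big\{1,\frac{e^{\varepsilon c/2}-1}{e^{\varepsilon k_0/2}-1}\Big\},$$
$$\pi(w)=\pi_0(w)+\int_0^\infty h(c(w,u))\,du .$$
The learner samples from the normalization of the measure $\omega(dw)=\pi(w)e^{-\beta L_{S'}(w)}dw$. Convexity gives $h(c)\le c/k_0$, so $\int\pi\le6\Lambda/\kappa$. Also $\omega(\mathcal W)\ge e^{-\beta}$.

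**Privacy.** Changing an example of $S'$ changes the normalized density by a factor of at most $e^{2\beta/n'}\le e^\varepsilon$.

Suppose instead that the pool $X_j$ changes, and let $\pi',\omega'$ belong to the neighboring dataset. We have $h(c+1)\le e^{\varepsilon/2}h(c)+\delta_0$, with $\delta_0=e^{-\varepsilon(k_0-1)/2}$. Therefore $\pi\le e^{\varepsilon/2}\pi'+\delta_0g_{X_j}$, and
$$\omega(E)\le e^{\varepsilon/2}\omega'(E)+\delta_0\Lambda$$
for every event $E$. The same holds with $\omega$ and $\omega'$ exchanged. With $\delta_1=\delta_0\Lambda e^\beta\le\delta/3$, we obtain
$$\frac{\omega(E)}{\omega(\mathcal W)}\le e^{\varepsilon/2}\big(e^{\varepsilon/2}+\delta_1\big)\frac{\omega'(E)}{\omega'(\mathcal W)}+\delta_1\le e^\varepsilon\frac{\omega'(E)}{\omega'(\mathcal W)}+\delta .$$

**Accuracy.** Let $G=\{L_\mu\le\rho\}$ and $H=\{L_\mu>\rho+\tau\}$. The region $\{(w,u):w\in G,\ 0<u<p(w)\}$ has measure at most one. By (9), it has a subset $\Omega$ of measure at least $\kappa/2$ on which $\Pr_X[g_X(w)>u]\ge\kappa/2$.

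At each point of $\Omega$, the count $c$ is binomial with mean at least $2k_0$. Chernoff's inequality gives $\Pr[c<k_0]\le e^{-k_0/4}$. By Markov's inequality, except with probability $2e^{-k_0/4}\le\delta/2$, we have $h(c)=1$ on at least half of $\Omega$. In that case $\int_G\pi\ge\kappa/4$.

Fix such pools. Hoeffding's lemma, together with Jensen's inequality for the second estimate, gives
$$\mathbb E_{S'}\,\omega(H)\le\frac{6\Lambda}\kappa e^{-\beta(\rho+\tau)+\beta^2/(8n')},\qquad \mathbb E_{S'}\frac1{\omega(G)}\le\frac4\kappa e^{\beta\rho+\beta^2/(8n')} .$$
Given $S'$, the output lies in $H$ with probability at most $\min\{1,\omega(H)/\omega(G)\}\le\sqrt{\omega(H)/\omega(G)}$. By Cauchy–Schwarz, its mean is at most $(24\Lambda\kappa^{-2}e^{-\beta\tau/2})^{1/2}=\delta/2$. ∎

To prove Theorem 1, apply Theorem 2 with $\eta=1/12$ and the least admissible $b$. The set $\{L_\mu\le\rho_\mu\}$ has $p$-mass at least $1/2$, so (9) holds with $\kappa=1/2-1/3=1/6$. Lemma 2, with $m_0=nb$ and $\log\Lambda\le C_\alpha\log(2nV)$, gives both stated bounds. ∎

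### A.4 Proof of Theorem 3 (Optimality)

**Step 1: The problem.** Put $n_0=\lfloor n/(2r)\rfloor\ge n/(4r)$. Let $\mathcal P$ be the disjoint union of $n_0$ copies of the $r$-dimensional projective space over $\mathbb F_M$. Its size is $K\le nM^r$. A *block* is a hyperplane of one copy. We use three standard facts:

- Each block has $d\le2M^{r-1}$ points.
- Any $r$ blocks of the same copy have a common point.
- A uniformly random block contains a given point with probability at most $1/(n_0M)$.

Let $\mathcal W=[D]$, with $D$ chosen below. An example is a pair $(x,A)$, where $x\in\{0,1\}^D$ and $A\subseteq[D]$ is a list of size at most $d$. The loss is $\ell(w,(x,A))=x_w$.

For an injection $\phi:\mathcal P\to[D]$, define $\mu_\phi$ as follows. The coordinates of $x$ in $\phi(\mathcal P)$ vanish, and the others are independent fair bits. Independently, $A$ is the image under $\phi$ of a uniform block. The risk is zero on $\phi(\mathcal P)$ and $1/2$ elsewhere.

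**Step 2: The bounded learner.** Let $Y_w$ be the number of examples that list $w$. Call an example *useful* if it lists some $w$ with $Y_w\ge r$. If at least $n/2$ examples are useful, choose one of them uniformly and return the least such $w$ in its list. Otherwise return $1$.

Under $\mu_\phi$, an example is useful whenever its copy is represented at least $r$ times in the sample. At most $n_0(r-1)\le n/2$ examples fail this condition. So the learner always has risk zero.

For arbitrary inputs,
$$p(w|S)\le\tfrac2n\,Y_w\mathbf 1\{Y_w\ge r\}+\mathbf 1\{w=1\}.$$
Under any product law, $Y_w$ is a sum of independent indicators. Hence
$$\mathbb E\big[Y_w^r\mathbf 1\{Y_w\ge r\}\big]\le r^r\,\mathbb E\binom{Y_w}r\le\frac{r^r(\mathbb EY_w)^r}{r!}\le(e\,\mathbb EY_w)^r .$$
Since $\sum_wY_w\le nd$, we get
$$N_r\le2ed+1\le12M^{r-1}. \tag{10}$$
Write $r'=r/(r-1)\le\alpha'$. Monotonicity of Sibson information gives $N_\alpha\le N_r^{r'/\alpha'}\le12M^{r/\alpha'}$. Thus $1+V_\alpha\le2+N_\alpha\le V$.

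**Step 3: Private learners fail.** Let $\mathcal M$ be $(\varepsilon,\delta)$-private on $m\le nM\log(1/\delta)/(60r\varepsilon)$ examples. Choose $\phi$ uniformly and draw $S\sim\mu_\phi^{\otimes m}$. Fix $a\in\mathcal P$, and put $k=\lfloor\log(1/\delta)/(2\varepsilon)\rfloor$.

The number of examples listing $\phi(a)$ is binomial with mean at most $m/(n_0M)\le(k+1)/e^2$. It exceeds $k$ with probability at most $e^{-(k+1)}\le\sqrt\delta$.

Obtain $S^{-a}$ by erasing $\phi(a)$ from all lists. Condition on the sampled blocks, the vectors $x$, and the values of $\phi$ off $a$. These determine $S^{-a}$. Given them, $\phi(a)$ is uniform on the set $C$ of coordinates outside $\phi(\mathcal P\setminus\{a\})$ that vanish in all $m$ examples. Unconditionally, $|C|-1\sim\mathrm{Bin}(D-K,2^{-m})$. Therefore
$$\Pr[\mathcal M(S^{-a})=\phi(a)]\le\mathbb E\,|C|^{-1}\le\frac{2^m}{D-K+1}.$$

Apply (1) whenever at most $k$ lists were changed, and sum over $a$:
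$$\Pr[\mathcal M(S)\in\phi(\mathcal P)]\le K(k+1)\sqrt\delta+\frac{Ke^{k\varepsilon}2^m}{D-K+1}.$$
Since $k+1\le\log(1/\delta)/\varepsilon$, the first term is at most $2K\delta^{1/4}/\varepsilon\le1/4$. Choose $D$ so that the second is at most $1/4$ for all $m$ under consideration. For some $\phi$, the output then has risk $1/2$ with probability at least $1/2>\delta$. So $\mathcal M$ does not match the learner at $\mu_\phi$. ∎

## B Proofs for Section 4: Mutual Information

**Proof of Theorem 4.** Repeat Appendix A.2 with $r=2$, using its i.i.d. version. Only the bound on the length of the greedy process changes.

Suppose that the process for $J=\{i\}$ has chosen $t_1,\dots,t_T$. These points are distinct. Draw $S$ from the mixture law (7), and let $U\subseteq[n]$ be the set of positions drawn from $\xi$. Since $U\to S\to W$ is a Markov chain and $\Pr(U=\{i\})\ge1/(en)$,
$$I\ge I(S;W\mid U)\ge\frac1{en}\,I\big(Z_i;W\mid U=\{i\}\big).$$
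Given $U=\{i\}$, the maximum-likelihood guess of $Z_i$ succeeds with probability $T^{-1}\int\max_la_{t_l}>\eta_0$. Fano's inequality gives $\eta_0\log T\le enI+1$. Thus (8) holds with a function $g_X$ of mass at most $\Lambda$, where $\log\Lambda=O(n^2(I+1)/\eta)$.

Choose
$$\eta=\gamma/4,\qquad B=\frac{I+1}{1-2\gamma},\qquad b=\max\big\{n,\lceil4\eta^{-3}e^{B/2}\rceil\big\}.$$
By (2) and (8), $\mathbb E_X\int(p-g_X)_+\le1-5\gamma/4$. So (9) holds with $\kappa=\gamma/4$, and Lemma 2 gives the upper bound.

For the lower bound, use Appendix A.4 with $r=2$. By (10), that learner satisfies $I(S;W)\le2\log N_2\le2\log(12M)$ for all independent inputs. A private learner needs $\Omega(nM\log(1/\delta)/\varepsilon)$ examples. ∎

## C Proofs for Section 5: Bounds on the True Distribution

**Proof of Theorem 5(a).** Apply Lemma 1 with $r=1$, $\eta=1/12$ and $B=\alpha'\log(12V)$. The probability density $g_X=\bar a_{X,\emptyset}$ does not depend on $\mu$. By (2) and (3), condition (9) holds with $\rho=\rho_\mu$ and $\kappa=1/4$. Apply Lemma 2 with $\Lambda=1$. ∎

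**Proof of Theorem 5(b).** Instances are triples $x\in\mathbb N^3$. For $G\subset\mathbb N$ with $|G|=K$, define
$$c_G(x)=\begin{cases}0,&x_2<\min G\text{ and }x_3\in G,\\1,&x_2>\max G\text{ and }x_1\in G,\\ *,&\text{otherwise.}\end{cases}$$
One labeled example reveals some $g\in G$. The classifier $\mathbf 1\{x_2>g\}$ then agrees with $c_G$ wherever $c_G$ is defined. An online learner therefore makes at most one mistake, so the Littlestone dimension is one. Under a realizable distribution, the output takes at most $K$ values, which gives $I_\alpha\le\log K$.

Now let a $(1,\delta)$-private learner use $m\le K/10$ examples and return a classifier $h$. Put $\gamma=1/(100K)$ and $k=\lceil\log K\rceil$. Then $ke^k\delta\le\gamma$.

**Step 1: Homogeneity.** The *pattern* of a dataset and a test instance consists of the training labels and all relations $<,=,>$ among the $3m+3$ numbers involved. There are finitely many patterns.

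For each pattern, color its realizations by $\Pr[h(x)=1]$, rounded to a multiple of $\gamma$. Repeated use of Ramsey's theorem gives an infinite set $\mathcal U\subseteq\mathbb N$ on which this probability is within $\gamma$ of a value determined by the pattern.

**Step 2: A single swap has little effect.** Consider two patterns that differ by swapping one test coordinate with an adjacent training number. Suppose that this number occurs in at most $k$ examples. We show that their values $p_-$ and $p_+$ differ by at most $4\gamma$.

Fix all other numbers in $\mathcal U$, leaving $T$ elements of $\mathcal U$ free for the two that move. Let $x^s$ be the test instance using the $s$th free element. Let $P_t$ be the law of $(h(x^s))_{s\le T}$ when the training number is the $t$th free element.

Let $f_t=\min\{P_t/P_1,e^k\}$ on the support of $P_1$. By (1), $P_t-f_tP_1$ is a nonnegative measure of mass at most $\gamma$. So $\Gamma_{st}=\mathbb E_{P_1}[h(x^s)f_t]$ is within $2\gamma$ of $p_+$ for $s>t$, and within $2\gamma$ of $p_-$ for $s<t$.

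As in margin bounds for thresholds (cf. Forster et al., 2003), we use Hilbert's inequality, which states that $|\sum_{s\ne t}u_sv_t/(s-t)|\le\pi\|u\|_2\|v\|_2$. It gives
$$\big(|p_+-p_-|-4\gamma\big)\sum_{s>t}\frac1{s-t}\le\Big|\sum_{s\ne t}\frac{\Gamma_{st}}{s-t}\Big|\le\pi e^kT .$$
The sum on the left grows like $T\log T$. Letting $T\to\infty$ proves the claim.

**Step 3: The hard distribution.** Choose $u_1<\dots<u_{5K}$ in $\mathcal U$, and let $G$ consist of the middle $K$ numbers. Let $\mu$ be uniform on the $2K$ examples
$$\big((u_j,u_{K+j},u_{2K+j}),\,0\big),\qquad\big((u_{2K+j},u_{3K+j},u_{4K+j}),\,1\big),\qquad j\in[K].$$
This distribution is realized by $c_G$. Examples with different indices $j$ share no numbers.

The probability that some index occurs more than $k$ times in the sample is at most $K\cdot10^{-(k+1)}\le0.1$. The probability that a fresh test index occurs in the sample is also at most $0.1$.

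Suppose that neither event occurs, and compare the two test instances with that index. To turn the negative pattern into the positive one, move the third coordinate upward, then the second, then the first. This takes at most $9m\le K$ swaps of the kind in Step 2. The two probabilities of predicting $1$ therefore differ by at most $4K\gamma+2\gamma\le0.06$.

The average error on the two instances is then at least $0.47$. Hence the expected error is at least $0.8\cdot0.47>1/3$. ∎
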